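# Pooled Interventions for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted experiment design usually spends one intervention on each of $k$ target variables. Soft interventions can be merged into one at no cost. Hard interventions cannot, because randomizing both endpoints of an edge destroys the direct evidence for its direction. We determine the exact price of merging them. For every essential graph, every target set and every $q\ge2$, the $k$ interventions can be pooled at random into $q$ so that, for every DAG in the class, the expected fraction of oriented edges that is lost is at most
$$\lambda_q=\frac{4}{3\lfloor (3q-1)^2/4\rfloor}\sim\frac{16}{27q^2}.$$
The constant is optimal for every $q$, even for the average gain. For the worst-case gain, the corresponding constant is $1/q$. As a consequence, we determine the portion of a causal graph that a fixed number of non-adaptive interventions of unrestricted size can always learn. One intervention orients $7/9$ of the undirected edges in expectation, two orient $43/45$, and three orient $98/99$. None of these fractions can be increased. The designs are computed in polynomial time, without counting or sampling DAGs.

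*Keywords:* Causal Structure Learning, Intervention Design, Hard Interventions, Chordal Graphs.

## 1 Introduction

Observational data determine a causal DAG only up to Markov equivalence, and the edges that remain undirected must be oriented by interventions. Ghassami, Salehkaleybar and Kiyavash (2019) study how to choose $k$ singleton interventions, non-adaptively, so as to orient as many of these edges as possible. They call the number of oriented edges the *gain*, and consider both its average and its minimum over the equivalence class.

One of their reasons for using singletons is that a hard intervention on two adjacent variables is a *zero-information* intervention for that pair. Soft interventions have no such defect, and $k$ of them can be performed as one. However, each separate intervention needs its own dataset. An experimenter who can randomize several variables together would like to pool hard interventions as well. This leads to two questions:

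1. If $k$ singleton hard interventions are pooled into $q$ interventions, how much of their gain can be kept?
2. What fraction of the undirected edges can $r$ hard interventions of unrestricted size orient, whatever the essential graph?

Counting only the edges whose endpoints are separated gives the fractions $1-1/q$ and $1-2^{-r}$. These are the correct answers for the worst-case gain. For the average gain, the loss turns out to be quadratically smaller. Our contributions are as follows.

- We give a randomized pooling algorithm that keeps a $1-\lambda_q$ fraction of the gain in expectation (Theorem 1). The guarantee holds for each DAG separately, and hence under every prior. It does not deteriorate with $k$, the order of the graph or the size of its cliques.
- We show that $\lambda_q$ is optimal. The extremal structure is the complete graph on $\lfloor 3q/2\rfloor$ vertices. We also obtain the optimal constant under any given bound on the clique number.
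- We answer the second question exactly (Theorem 2). Each additional intervention divides the guaranteed undirected fraction by about four on average, but only by two in the worst case.

Section 2 discusses related works, and Sections 3 and 4 give the background and the formal problem. Section 5 treats complete structures, and Section 6 treats general structures. Section 7 derives the consequences for a fixed number of interventions, and Section 8 concludes. The proofs are in the appendices.

## 2 Related Works

Most work on interventions with several targets concerns full identification. Let $\omega$ be the size of the largest undirected clique. Eberhardt (2008) conjectured that $\lceil\log_2\omega\rceil$ interventions are sufficient, and necessary in the worst case. Hauser and Bühlmann (2014) proved this by using a proper coloring to halve the clique number. Theorem 2 extends the non-adaptive form of this result to all smaller budgets.

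The correspondence between experiments, separating systems and colorings is developed by Hyttinen et al. (2013), Shanmugam et al. (2015) and Kocaoglu et al. (2017). Lindgren et al. (2018) group targets by properly coloring a vertex cover. This loses nothing, but the number of groups grows with the clique number.

The closest work in spirit is that of Hu, Li and Vetta (2014). They show that randomized experiments identify a DAG on $p$ variables with $O(\log\log p)$ interventions in expectation. The idea that a random split, combined with acyclicity, orients most of a large clique goes back to their work. Our constants are governed by cliques of moderate size, where independent splitting is not good enough.

The gain objective is from Ghassami et al. (2018, 2019), who give a greedy $(1-1/e)$-approximation of the average gain for singletons. Sussex et al. (2021) allow several targets per intervention, subject to a size bound, and obtain the ratio $1-e^{-1/e}$ up to an additive error. Those guarantees compare a design with the best design under the same constraints. Ours compare $q$ interventions with arbitrarily many. We know of no earlier guarantee of this kind, valid for all essential graphs, beyond $1-1/q$.

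Two further ideas inform our analysis. Choo et al. (2022) observed that the covered edges of a DAG form a forest. Inequality (3) below is a close relative of the degree bound for forests of Chiba and Nishizeki (1985).

## 3 Preliminaries

### 3.1 Graphical Notation and Terminology

We write $[n]=\{1,\dots,n\}$. In an undirected graph $H$, the set $N[x]$ consists of $x$ and its neighbors, and $\omega(H)$ is the size of a largest clique.

Induced subgraphs of a chordal graph are chordal. A chordal graph has a proper coloring with $\omega(H)$ colors. Such a coloring, and all maximal cliques, can be found in polynomial time (Gavril, 1972). A graph is chordal if and only if it is the intersection graph of a family of subtrees of a tree (Gavril, 1974).

Suppose $V(H)$ is partitioned into connected sets, called *blocks*. The *quotient* has the blocks as vertices, and two blocks are adjacent if an edge of $H$ joins them. The following fact is standard.

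**Lemma 1.** *A quotient of a chordal graph $H$ is chordal. Every clique of the quotient has a lift, that is, a clique of $H$ consisting of one vertex from each of its blocks.*

A *root* of a DAG is a vertex without parents.

**Lemma 2** (Ghassami et al., 2019, Lemma 2). *A connected DAG without v-structures has a unique root.*

### 3.2 Interventional Structure Learning

We use the assumptions of Ghassami et al. (2019). There are no latent confounders, faithfulness holds, the essential graph $\tilde G$ is known, and there is no estimation error. Let $V$ be the vertex set of $\tilde G$, and let $\mathit{MEC}(\tilde G)$ be its Markov equivalence class. Let $U$ be the graph on $V$ formed by the undirected edges of $\tilde G$.

An *experiment* $\mathcal E$ is a family of subsets of $V$, each the target set of one hard intervention. An edge is *cut* by $\mathcal E$ if some member of $\mathcal E$ contains exactly one of its endpoints. Observational data are always available.

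**Lemma 3** (Hauser and Bühlmann, 2012, Theorem 10 and Propositions 15 and 16).

*(a) Two DAGs are $\mathcal E$-Markov equivalent if and only if they are Markov equivalent and agree on every cut edge.*

*(b) The $\mathcal E$-essential graph of a DAG is a chain graph with chordal chain components. The members of its class are exactly the DAGs obtained by orienting each chain component, independently, without directed cycles or v-structures.*

In particular, $U$ is chordal, and every $G\in\mathit{MEC}(\tilde G)$ orients $U$ without v-structures.

## 4 Problem Description

Let $R(\mathcal E,G)$ be the set of edges of $U$ that are directed in the $\mathcal E$-essential graph of $G$. The *gain* is $D(\mathcal E,G)=|R(\mathcal E,G)|$. Its mean over $G\in\mathit{MEC}(\tilde G)$ is the *average gain* $\mathcal D(\mathcal E)$, and its minimum is the *worst-case gain*. For the experiment with one singleton intervention on each variable of $\mathcal I\subseteq V$, we write $R(\mathcal I,G)$, $D(\mathcal I,G)$ and $\mathcal D(\mathcal I)$.

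**Definition 1 (Pooling).** A *$q$-pooling* of $\mathcal I$ is a coloring $c:\mathcal I\to[q]$, not necessarily proper. Its experiment is $\mathcal E_c=\{c^{-1}(1),\dots,c^{-1}(q)\}$.

Each target is thus still randomized in exactly one intervention. By Lemma 3(a), $R(\mathcal E_c,G)\subseteq R(\mathcal I,G)$. Our aim is to make the difference small without knowing $G$.

Let $H=U[\mathcal I]$ and $m=|E(H)|$. The singletons cut every edge of $H$, so
$$m\le D(\mathcal I,G).\tag{1}$$

**Definition 2 (Hidden Edge).** Orient $H$ according to $G$. An edge $u\to v$ of $H$ is *hidden* by $c$ if $u$, $v$ and all vertices $w$ with $u\to w\to v$ in $H$ have the same color.

Only such edges can be lost.

**Lemma 4.** *Every edge in $R(\mathcal I,G)\setminus R(\mathcal E_c,G)$ is a hidden edge of $H$.*

## 5 Pooling for Complete Structures

We begin with the case where $\tilde G$ is the complete graph $K_n$ and $\mathcal I=V$. The members of the class are the $n!$ orderings of $V$, and the singletons orient all $\binom n2$ edges. From now on $q\ge2$. Define
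$$h_q(n)=\frac{4(n-q)}{n^2(n-1)}.$$

**Proposition 1.** *Let $n>q$. Every $q$-pooling of $K_n$ loses at least a fraction $\frac{n-q}{q(n-1)}$ of the worst-case gain, and at least a fraction $h_q(n)$ of the average gain.*

The first bound tends to $1/q$ as $n$ grows, and a greedy coloring matches it.

**Proposition 2.** *For every $\tilde G$ and $\mathcal I$, there is a $q$-pooling with $D(\mathcal E_c,G)\ge(1-1/q)D(\mathcal I,G)$ for all $G\in\mathit{MEC}(\tilde G)$. The factor $1-1/q$ is optimal for the worst-case gain.*

The second bound is largest for a clique of moderate size.

**Lemma 5.** *On the integers $n\ge q$, the function $h_q$ increases up to $n=\lfloor3q/2\rfloor$ and decreases afterwards. Its maximum is $\lambda_q=4/(3\lfloor(3q-1)^2/4\rfloor)$. Moreover,*
$$\frac{\lambda_q}2\ge\frac{8}{3(3q-1)^2}\qquad\text{and}\qquad\frac{\lambda_q}2\ge\frac1{(2q-1)^2}.\tag{2}$$

For a bound $\omega$ on the clique number, set
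$$\lambda(q,\omega)=\begin{cases}0,&\omega\le q,\\ h_q(\omega),& q<\omega<\lfloor3q/2\rfloor,\\ \lambda_q,&\omega\ge\lfloor3q/2\rfloor.\end{cases}$$

## 6 Pooling for General Structures

Our main result is that no structure is worse than a complete one.

**Theorem 1.** *Let $\tilde G$ be an essential graph, and let $\mathcal I$ be a target set with $\omega(U[\mathcal I])\le\omega$. Algorithm 2 below returns, in time polynomial in $|V|$ and $q$, a random $q$-pooling $c$ such that*
$$\mathbb E\,D(\mathcal E_c,G)\ge\bigl(1-\lambda(q,\omega)\bigr)D(\mathcal I,G)\ge(1-\lambda_q)D(\mathcal I,G)$$
*for every $G\in\mathit{MEC}(\tilde G)$. In particular, some fixed $q$-pooling satisfies $\mathcal D(\mathcal E_c)\ge(1-\lambda(q,\omega))\mathcal D(\mathcal I)$. For all $q,\omega\ge2$, the constant $\lambda(q,\omega)$ is optimal in both statements.*

Two natural schemes fail to achieve even the order $1/q^2$.

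**Example 1.** Let $\mathcal I=V$. If $U$ is a matching, independent uniform colors lose a fraction $1/q$ of the edges.

Alternatively, one can color $U$ properly and merge the color classes at random into $q$ balanced groups. Take a large clique with many pendant edges at one vertex, and let that vertex be the root of $G$. Each pendant edge is lost whenever its endpoints fall in the same group, so the loss again approaches $1/q$.

Adjacent variables should therefore be pooled only as often as the cliques around them require. These decisions must also be consistent across overlapping cliques.

### 6.1 Halving the Clique Number

The basic step contracts random edges to bring the clique number from at most $2Q$ down to at most $Q$. We call its auxiliary colors *labels*.

> **Algorithm 1: HALVE$(H',Q)$**
>
> **input:** A chordal graph $H'$ with $\omega(H')\le2Q$.
>
> 1. Label $H'$ properly with $1,\dots,\omega(H')$.
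> 2. Draw a uniform permutation $\pi$ of $[2Q]$, and form the list of pairs $\{\pi_1,\pi_2\},\dots,\{\pi_{2Q-1},\pi_{2Q}\}$.
> 3. In each maximal clique $K$ with $|K|>Q$, consider the edges whose two labels form a listed pair. Mark the $|K|-Q$ of them whose pairs come first in the list.
>
> **output:** The quotient of $H'$ obtained by contracting all marked edges.

The $2Q-|K|$ labels missing from $K$ meet at most $2Q-|K|$ listed pairs. Hence at least $|K|-Q$ edges are available in step 3.

Define
$$f_Q(s)=\begin{cases}0,&s\le Q,\\ (s-Q)\big/\binom s2,&Q<s\le2Q,\\ 1/(2Q-1),&s>2Q.\end{cases}$$
This function is nondecreasing on the integers, and $f_Q(2Q)=1/(2Q-1)$.

**Lemma 6.**

*(a) The output of Algorithm 1 is chordal and has clique number at most $Q$.*

*(b) Two adjacent vertices are merged only if the edge between them is marked. In particular, at most two vertices of any clique end in the same block.*

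*(c) Suppose that the cliques of size greater than $Q$ containing an edge $e$ carry at most $s$ distinct labels in total. Then $e$ is marked with probability at most $f_Q(s)$.*

Part (c) is the reason for using one list in all cliques. It avoids a union bound over the cliques that contain $e$.

### 6.2 The Pooling Algorithm

> **Algorithm 2: POOL$(H,q)$**
>
> **input:** $H=U[\mathcal I]$ and $q\ge2$.
>
> 1. Let $J\ge2$ be the least integer with $2^Jq\ge\omega(H)$, and set $H_J=H$.
> 2. For $i=J-1,\dots,0$, set $H_i=\text{HALVE}(H_{i+1},2^iq)$, using fresh randomness.
> 3. Color $H_0$ properly with $q$ colors.
>
> **output:** The pooling that gives each target the color of its block in $H_0$.

We regard every $H_i$ as a quotient of $H$, so its vertices are blocks of targets. A clique of $H$ is monochromatic in the output if and only if it lies in one block of $H_0$.

On cliques, the algorithm is never worse than independent coloring. Let $Z_j(Q)$ be the number of distinct values among $j$ independent uniform draws from $[Q]$.

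**Lemma 7.** *Let $X$ be a clique of $H$ with $j\ge1$ vertices. The number of blocks of $H_i$ that meet $X$ stochastically dominates $Z_j(2^iq)$. In particular, $X$ lies in one block of $H_i$ with probability at most $(2^iq)^{1-j}$.*

### 6.3 Bounding the Loss

Fix $G$ and orient $H$ accordingly. Parents are taken in $H$ throughout this subsection and its proofs.

The idea is easiest to see when $\omega(H)\le2q$. Only the last call of Algorithm 1 then contracts anything, and no triangle is monochromatic. A hidden edge must therefore join a vertex to its last parent, and these edges form a forest $F$. Every forest satisfies
$$\sum_{uv\in F}|N[u]\cap N[v]|=\sum_x\bigl|\{e\in F:e\subseteq N[x]\}\bigr|\le\sum_x\deg(x)=2m.\tag{3}$$
By Lemma 5,
$$f_q(s)\le\frac{\lambda_q}{2}\,s\qquad\text{for all integers } s\ge0.\tag{4}$$
Together with Lemma 6(c), these inequalities bound the expected loss by $\lambda_qm$.

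With larger cliques, earlier contractions enlarge common neighborhoods, and several edges into one vertex can be hidden. We handle both effects by refining (3).

Define nested partitions $\mathcal P_0,\dots,\mathcal P_3$ of $V(H)$. The partition $\mathcal P_0$ has one part, and $\mathcal P_3$ consists of singletons. For $i=1,2$, keep only the edges that lie in a clique of size greater than $2^iq$, and let $\mathcal P_i$ be the partition into the resulting connected components.

An edge $uv$ has *type* $i\in\{0,1,2\}$ if its endpoints lie in one part $C$ of $\mathcal P_i$ but in different parts $A,B$ of $\mathcal P_{i+1}$. For such an edge, let
$$T(uv)=\{x\in C:\ N[x]\text{ meets both }A\text{ and }B\}.$$

**Definition 3 (Charge).** Let $v$ have at least one parent. Its *level* $i$ is the largest type of an edge entering $v$.

- Let $\tau(v)$ be the maximum of $|T(uv)|$ over the edges $u\to v$ of type $i$. If $i\ge1$ and this maximum is at most $2^iq$, set $\tau(v)=2^iq+1$ instead.
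- Let $\epsilon(v)=1$ if two parents of $v$ lie in the same part of $\mathcal P_{i+1}$, and let $\epsilon(v)=0$ otherwise.

The *charge* of $v$ is $\tau(v)+\epsilon(v)$. Roots have charge zero.

The charges depend on $G$, but not on the randomness of the algorithm.

**Lemma 8.** *The charges sum to at most $2m$.*

**Lemma 9.** *The expected number of hidden edges entering a vertex is at most $\lambda_q/2$ times its charge.*

These two lemmas again bound the expected loss by $\lambda_qm$. Appendix I completes the proof of Theorem 1.

**Remark 1.** Allowing some targets to be left out does not change the asymptotics. Any $q$ disjoint interventions cut the same edges as a $(q+1)$-pooling of $V$. By Proposition 1, they can be forced to lose a fraction $\lambda_{q+1}\sim16/(27q^2)$ of the average gain.

## 7 The Learnable Portion of a Causal Graph

If target sets may overlap, $r$ interventions can encode $2^r$ colors. This answers the second question of the introduction.

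**Theorem 2.** *Let $r\ge1$ and $\omega\ge2$. Then*
$$\min_{\tilde G}\ \max_{\mathcal E:\,|\mathcal E|\le r}\ \frac{\mathcal D(\mathcal E)}{|E(U)|}=1-\lambda(2^r,\omega),$$
*where the minimum is over essential graphs with $2\le\omega(U)\le\omega$. Without an upper bound on the clique number, the minimum is*
$$1-\frac{16}{9\cdot2^r(3\cdot2^r-2)}.$$
*A randomized polynomial-time design orients at least these fractions in expectation for every DAG. For the worst-case gain, without a bound on the clique number, the corresponding infimum is $1-2^{-r}$.*

| Number of interventions $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Worst-case gain | $1/2$ | $3/4$ | $7/8$ | $15/16$ |
| Average gain | $7/9$ | $43/45$ | $98/99$ | $413/414$ |
| Extremal graph for the average gain | $K_3$ | $K_6$ | $K_{12}$ | $K_{24}$ |

*Table 1: The largest fraction of undirected edges that can be guaranteed in all essential graphs.*

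Finally, one soft intervention on $\mathcal I$ has gain $D(\mathcal I,G)$ (Ghassami et al., 2019, Lemma 4). One hard intervention on all of $\mathcal I$ may have gain zero. On a suitable subset, it comes within a constant factor of the soft intervention.

**Proposition 3.** *For every $\tilde G$ and $\mathcal I$, one can sample $S\subseteq\mathcal I$ in polynomial time so that*
$$\mathbb E\,D(\{S\},G)\ge\tfrac{14}{23}\,D(\mathcal I,G)\qquad\text{for all }G\in\mathit{MEC}(\tilde G).$$
*The constant cannot be replaced by any number greater than $3/4$.*

We do not know the optimal constant in Proposition 3.

## 8 Conclusion

We studied how much is lost when singleton hard interventions are performed together. With $q$ pools, the price is exactly $1/q$ of the worst-case gain. It is exactly $\lambda_q\sim16/(27q^2)$ of the average gain, or of the expected gain on each DAG. For example, three pools retain $11/12$ of the expected gain of any number of singletons. The same result determines the portion of an essential graph that $r$ non-adaptive interventions are guaranteed to orient.

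Our results assume exact interventional distributions and place no limit on the size of a pool. Finite samples, size limits and the optimal constant in Proposition 3 are left for future work.

## Appendices

### A. Proof of Lemma 1

Represent $H$ by subtrees of a tree. Since a block is connected, the union of its subtrees is a subtree. Two such unions intersect exactly when the blocks are adjacent, so the quotient is chordal.

Pairwise intersecting subtrees of a tree have a common node. Given a clique of the quotient, take such a node, and choose from each block a vertex whose subtree contains it. These vertices form a lift. ∎

### B. Proof of Lemma 4

Let $e=(u\to v)$ belong to $R(\mathcal I,G)\setminus R(\mathcal E_c,G)$. Let $C$ be the chain component of the $\mathcal E_c$-essential graph that contains $e$. No edge of $C$ is cut. Hence $C$ lies either in one color class or outside $\mathcal I$.

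Suppose that $C$ lies outside $\mathcal I$. By Lemma 3(b), we can reorient $C$ alone to obtain a Markov equivalent DAG in which $e$ is reversed. This DAG agrees with $G$ on all edges incident with $\mathcal I$. By Lemma 3(a), this contradicts $e\in R(\mathcal I,G)$.

Thus $e\in E(H)$ and $c(u)=c(v)$. If $u\to w\to v$ in $H$ with $c(w)\ne c(u)$, then both of these edges are cut. Acyclicity would force $u\to v$ in every $\mathcal E_c$-equivalent DAG, a contradiction. So $e$ is hidden. ∎

### C. Proofs of Propositions 1 and 2

*Proposition 1.* Let the color classes have sizes $n_1,\dots,n_q$. By Lemma 3(a), two orderings are $\mathcal E_c$-equivalent exactly when they agree on all pairs of different colors.

If each class is consecutive in the ordering, all monochromatic pairs remain undirected. By convexity, their number is
$$\sum_a\binom{n_a}2\ge\frac{n(n-q)}{2q}=\frac{n-q}{q(n-1)}\binom n2.$$

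The number of monochromatic pairs is also at least $\sum_a(n_a-1)=n-q$. In a uniform ordering, a given pair is consecutive with probability $2/n$. A consecutive monochromatic pair can be swapped, so it remains undirected. The average loss is therefore at least $2(n-q)/n=h_q(n)\binom n2$. ∎

*Proposition 2.* Color the vertices of $H$ one at a time, giving each a color that is least frequent among its already colored neighbors. At most $m/q$ edges are monochromatic. Lemma 4 and (1) give the guarantee. Optimality follows from Proposition 1 as $n\to\infty$. ∎

### D. Proof of Lemma 5

After clearing denominators, $h_q(n+1)-h_q(n)$ has the sign of
$$q(3n+1)-2n(n+1).$$
This is positive if $2(n+1)\le3q$. Otherwise $2(n+1)\ge3q+1$, so $n>q$ and the expression is at most $q-n<0$. The maximum is thus at $n=\lfloor3q/2\rfloor$.

Substitution gives $16/(9q(3q-2))$ for even $q$ and $16/(3(3q-1)^2)$ for odd $q$. Both agree with the formula for $\lambda_q$. Removing the floor gives the first inequality in (2). The second follows from $\lambda_q\ge h_q(2q-1)=2/(2q-1)^2$. ∎

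### E. Proof of Lemma 6

For $C\subseteq[2Q]$, let $\mu(C)$ consist of the first $\max\{|C|-Q,0\}$ listed pairs contained in $C$. We claim that
$$C\subseteq C'\quad\Longrightarrow\quad\mu(C)\subseteq\mu(C').\tag{5}$$
It suffices to add one label to $C$. If $|C|\le Q$, there is nothing to prove. Otherwise the new label creates at most one new listed pair inside the set, and the number of selected pairs increases by one. This proves (5).

(a) The output is chordal by Lemma 1. Suppose it has a clique of size greater than $Q$, and let $K$ be a lift. Apply (5) to the label sets of $K$ and of a maximal clique containing $K$. It follows that $K$ contains a marked edge. This is impossible, because the vertices of $K$ lie in different blocks.

(b) A path of marked edges uses only the two labels of one listed pair. The vertices with these labels induce a bipartite chordal graph, which is a forest. If the endpoints of the path are adjacent, the path must therefore be that single edge. The second assertion holds because a block carries at most two labels, while the labels in a clique are distinct.

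(c) If no clique of size greater than $Q$ contains $e$, then $e$ is never marked. Otherwise let $C$ be the set of labels carried by these cliques. This set is fixed before $\pi$ is drawn.

By (5), if $e$ is marked, then its pair of labels belongs to $\mu(C)$. The set $\mu(C)$ contains exactly $|C|-Q$ pairs, and its distribution is invariant under permutations of $C$. So it contains a given pair with probability
$$(|C|-Q)\Big/\binom{|C|}2=f_Q(|C|)\le f_Q(s).\qquad∎$$

### F. Proof of Lemma 7

We use downward induction on $i$. For $i=J$, the clique $X$ meets $j$ blocks, and $Z_j\le j$.

For the step, put $Q=2^iq$ and condition on $H_{i+1}$. Suppose $X$ meets $b$ of its blocks. These blocks are pairwise adjacent, so they receive $b$ distinct labels. Let $\kappa_b$ be the number of listed pairs that meet these labels. Blocks with labels in different listed pairs are not merged. Hence $X$ meets at least $\kappa_b$ blocks of $H_i$.

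The law of $\kappa_b$ depends only on $b$, and it is stochastically increasing in $b$. By induction, we may therefore replace $b$ by $Z_j(2Q)$ to obtain a stochastic lower bound. The resulting variable counts the listed pairs met by $j$ independent uniform labels. The positions of the corresponding pairs in the list are independent and uniform on $[Q]$. So this variable has the law of $Z_j(Q)$. ∎

### G. Proof of Lemma 8

Fix $i\in\{0,1,2\}$, and call the parts of $\mathcal P_{i+1}$ *cells*. Let $\Gamma_i$ be the multigraph whose vertices are the cells and whose edges are the edges of $H$ of type $i$.

**Step 1.** *There is a forest $F_i$ in $\Gamma_i$ such that*
$$\sum_{v\text{ of level }i}\tau(v)\le\sum_{e\in F_i}|T(e)|.\tag{6}$$

For each vertex $v$ of level $i$, choose an entering edge $e_v$ of type $i$ that maximizes $|T(e_v)|$. Fix a topological ordering, and order the cells by their first vertices.

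Each cell is connected, so by Lemma 2 its first vertex is its only root. A vertex $v$ of level $i$ has no parent in its own cell, because such an edge would have larger type. Hence $v$ is the first vertex of its cell, and $e_v$ joins that cell to an earlier one. Each cell thus has at most one chosen edge to an earlier cell, and the chosen edges form a forest. For $i=0$, this proves (6).

For $i\ge1$, call an edge $e$ of $\Gamma_i$ *heavy* if $|T(e)|>2^iq$. An edge of type $i$ that lies in a clique of size greater than $2^iq$ is heavy, since $T(e)$ contains that clique. By the definition of $\mathcal P_i$, the heavy edges therefore connect each component of $\Gamma_i$.

Delete the chosen edges that are not heavy, and extend the rest by heavy edges to a spanning forest $F_i$ of $\Gamma_i$. At least as many edges are added as were deleted. Each deleted edge $e_v$ has $\tau(v)=2^iq+1$, and each added edge has $|T(e)|\ge2^iq+1$. This proves (6).

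**Step 2.** *Double counting.*

Let $n_i(x)$ be the number of cells that $x$ reaches by an edge of type $i$. Inside the part of $\mathcal P_i$ containing $x$, the set $N[x]$ meets exactly $n_i(x)+1$ cells. Every $e\in F_i$ with $x\in T(e)$ joins two of these cells. Since $F_i$ is a forest, there are at most $n_i(x)$ such edges. Consequently,
$$\sum_{e\in F_i}|T(e)|\le\sum_xn_i(x).\tag{7}$$

Every edge has exactly one type, so $n_0(x)+n_1(x)+n_2(x)\le\deg(x)$. We claim that this inequality is strict when $\epsilon(x)=1$. Let $x$ have level $i$, and let $y,y'$ be parents of $x$ in the same part of $\mathcal P_{i+1}$. The edge $xy$ has some type $j\le i$. The vertices $y,y'$ lie in the same part of $\mathcal P_{j+1}$, so $xy'$ also has type $j$. The two edges then contribute only one cell to $n_j(x)$, which proves the claim.

Setting $\epsilon=0$ on roots, we obtain $\sum_in_i(x)+\epsilon(x)\le\deg(x)$ for all $x$. Summing over $x$ and using (6) and (7) proves the lemma. ∎

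### H. Proof of Lemma 9

Let $u_1,\dots,u_d$ be the parents of $v$, listed from last to first in a topological ordering. They form a clique, because there are no v-structures. The edge $u_j\to v$ is hidden exactly when $v,u_1,\dots,u_j$ lie in one block of $H_0$. Call this event $A_j$, and put
$$L=\sum_{j=1}^d\Pr(A_j),\qquad\tau=\tau(v),\qquad\epsilon=\epsilon(v).$$
We must show that $L\le\lambda_q(\tau+\epsilon)/2$. We use two facts.

**Fact 1.** *For $i=1,2$, each block of $H_i$ lies in one part of $\mathcal P_i$.*

The blocks of $H_J$ have this property. Consider the step producing $H_t$, where $t\ge i$. A marked edge lies in a clique of $H_{t+1}$ of size greater than $2^iq$. A lift of this clique to $H$ lies in one part of $\mathcal P_i$ and meets both blocks of the marked edge. So contraction preserves the property.

**Fact 2.** *Let $v$ have level $i\le1$, and let $u$ be a parent of $v$. Then $u$ and $v$ lie in different blocks of $H_{i+1}$. Given $H_{i+1}$, they lie in one block of $H_i$ with probability at most $f_{2^iq}(\tau)$.*

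The edge $uv$ has type at most $i$, so the first assertion follows from Fact 1. If its type is less than $i$, the probability is zero, again by Fact 1.

Suppose its type is $i$. Consider a clique of $H_{i+1}$ of size greater than $2^iq$ that contains the blocks of $u$ and $v$. Its lift lies in one part of $\mathcal P_i$. By Fact 1, the lift meets the parts of $\mathcal P_{i+1}$ containing $u$ and $v$. Hence the lift is contained in $T(uv)$. Every block in any such clique thus meets $T(uv)$, so there are at most $|T(uv)|\le\tau$ of these blocks in total. Lemma 6(c) now gives Fact 2.

**Level 2.** Here $\tau\ge4q+1$. By Lemma 7 and (2),
$$L\le\sum_{j\ge1}q^{-j}=\frac1{q-1}\le\frac{4q+1}{(2q-1)^2}\le\frac{\lambda_q}2\tau.$$
The middle inequality is equivalent to $q\ge2$.

**Level 0.** Fact 2 and (4) give $\Pr(A_1)\le f_q(\tau)\le\lambda_q\tau/2$.

Let $j\ge2$. The block of $v$ in $H_1$ contains no parent of $v$. By Lemma 6(b), the event $A_j$ therefore requires $u_1,\dots,u_j$ to lie in one block of $H_1$. If $\epsilon=0$, this is impossible by Fact 1. If $\epsilon=1$, then Lemma 7, Lemma 6 and (2) give
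$$\sum_{j\ge2}\Pr(A_j)\le\sum_{j\ge2}\frac{(2q)^{1-j}}{2q-1}=\frac1{(2q-1)^2}\le\frac{\lambda_q}2.$$
In both cases the required bound follows.

**Level 1.** Here $\tau\ge2q+1$. Put
$$\ell=4q,\qquad g=\frac1{2q-1},\qquad a=f_{2q}(\tau)\le\frac1{\ell-1}.$$
Condition on $H_2$, and suppose that $u_1,\dots,u_j$ meet $b$ of its blocks. Together with the block of $v$, these form a clique of $b+1$ blocks. The conditional probability of $A_j$ is at most $\rho_b$, where
$$\rho_1=a+(1-a)g,\qquad\rho_2=\Bigl(2a+\frac1{\ell-1}\Bigr)g,\qquad\rho_3=\frac{3g}{(\ell-1)(\ell-3)},$$
and $\rho_b=0$ for $b\ge4$.

To see this, note that two steps remain. By Lemma 6, each merges the blocks of a clique only in pairs, and the last merges two given adjacent blocks with probability at most $g$.

- If $b=1$, the two blocks merge in the first of these steps with probability at most $a$, by Fact 2. Otherwise they must merge in the last step.
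- If $b=2$, one of three edges must be marked in the first step, and the two resulting blocks must then merge. Two of the three edges are incident with the block of $v$, so Fact 2 applies to them.
- If $b=3$, the four labels must form two listed pairs in the first step. This has probability $3/((\ell-1)(\ell-3))$. The two resulting blocks must then merge.
- If $b\ge4$, two steps cannot merge all the blocks.

Since $\ell\ge8$, we have $\rho_1\ge g\ge\rho_2\ge g/(\ell-1)\ge\rho_3$. So $\rho_b$ is nonincreasing in $b$.

If $\epsilon=0$, then $b=j$ by Fact 1, and
$$L\le\Sigma_0:=\rho_1+\rho_2+\rho_3.$$
If $\epsilon=1$, Lemma 7 gives $\Pr(A_j)\le\mathbb E\,\rho_{Z_j(\ell)}$. In a sequence of uniform draws from $[\ell]$, the expected number of steps at which exactly $b$ values have been seen is $\ell/(\ell-b)$. Hence
$$L\le\Sigma_1:=\sum_{b=1}^3\frac{\ell}{\ell-b}\,\rho_b.$$

It remains to prove $\Sigma_0\le\lambda_q\tau/2$ and $\Sigma_1\le\lambda_q(\tau+1)/2$. From $a\le1/(\ell-1)$ and $g=2/(\ell-2)$, we get
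$$\rho_1\le\frac3{\ell-1},\qquad\rho_2\le\frac6{(\ell-1)(\ell-2)},\qquad\rho_3=\frac6{(\ell-1)(\ell-2)(\ell-3)}.\tag{8}$$
The right-hand sides sum to $3/(\ell-3)$.

*The bound on $\Sigma_0$ for $q=2,3$.* We have $\lambda_2/2=1/9$ and $\lambda_3/2=1/24$. When $\tau=2q+1$, the value of $a$ is $1/10$ and $1/21$, respectively. For larger $\tau$ we use (8). This gives the following table, which verifies all four cases.

| $q$ | $\tau$ | $\Sigma_0$ is at most | $\lambda_q\tau/2$ is at least |
|---|---|---|---|
| 2 | $5$ | $19/35$ | $5/9$ |
| 2 | $\ge6$ | $3/5$ | $2/3$ |
| 3 | $7$ | $65/231$ | $7/24$ |
| 3 | $\ge8$ | $1/3$ | $1/3$ |

*The bound on $\Sigma_0$ for $q\ge4$.* Put $M=2q\ge8$ and $\tau=M+z$. Since $a$ is constant for $\tau\ge2M$, we may assume $1\le z\le M$. The definitions give
$$(M-1)\Sigma_0=1+Ma+\frac{\ell}{(\ell-1)(\ell-3)}.$$
The last term is at most $16/195$, because $\ell\ge16$.

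Let $y=2z/(M-1)$. Since $\tau(\tau-1)\ge M(M-1+2z)$,
$$Ma=\frac{2Mz}{\tau(\tau-1)}\le\frac y{1+y}\le\frac y2+\frac1{10}.$$
The last inequality is equivalent to $5y^2-4y+1\ge0$, which always holds. Both $1+\frac1{10}+\frac{16}{195}$ and $\frac M{M-1}$ are less than $\frac{32}{27}$. Therefore
$$(M-1)\Sigma_0\le1+\frac1{10}+\frac{16}{195}+\frac z{M-1}\le\frac{32}{27}\cdot\frac\tau M.$$
Using $(3M-2)^2\le9M(M-1)$ and (2), we conclude that
$$\Sigma_0\le\frac{32\,\tau}{27M(M-1)}\le\frac{32\,\tau}{3(3M-2)^2}=\frac{8\,\tau}{3(3q-1)^2}\le\frac{\lambda_q}2\tau.$$

*The bound on $\Sigma_1$ for $q\ge3$.* We have $\Sigma_1-\Sigma_0=\sum_b b\rho_b/(\ell-b)$. By (8) and $\ell\ge12$,
$$(\ell-2)^2(\Sigma_1-\Sigma_0)\le\frac{3\ell^2}{(\ell-1)^2}+\frac{18}{(\ell-3)^2}\le\frac{432}{121}+\frac29<4.$$
Thus $\Sigma_1-\Sigma_0\le1/(2q-1)^2\le\lambda_q/2$. Adding the bound on $\Sigma_0$ gives the claim.

*The bound on $\Sigma_1$ for $q=2$.* If $\tau=5$, then $(\rho_1,\rho_2,\rho_3)=(\frac25,\frac4{35},\frac1{35})$, so $\Sigma_1=\frac{344}{525}<\frac69$. If $\tau\ge6$, then (8) gives $\Sigma_1\le\frac{24}{49}+\frac4{21}+\frac8{175}<\frac79$. ∎

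### I. Proof of Theorem 1

Algorithm 2 is well defined by Lemma 6(a). It makes $O(\log|V|)$ calls to Algorithm 1, each of which takes polynomial time.

By Lemma 4 and (1), it suffices to bound the expected number of hidden edges by $\lambda(q,\omega)m$. If $\omega\ge\lfloor3q/2\rfloor$, this follows from Lemmas 8 and 9.

Suppose that $\omega<\lfloor3q/2\rfloor$. Then $H_1=H$ and $\mathcal P_1$ consists of singletons. Every non-root vertex $v$ has level $0$ and $\epsilon(v)=0$, so only the event $A_1$ of Appendix H can occur. The last call of Algorithm 1 uses at most $\omega$ labels. By Lemma 6(c) and Fact 2,
$$\Pr(A_1)\le f_q(n),\qquad\text{where } n=\min\{\tau(v),\omega\}.$$
This is zero if $n\le q$. Otherwise it equals $h_q(n)n/2$, which is at most $\lambda(q,\omega)\tau(v)/2$ by Lemma 5. Lemma 8 gives the required bound.

Averaging over $G$ yields $\mathbb E\,\mathcal D(\mathcal E_c)\ge(1-\lambda(q,\omega))\mathcal D(\mathcal I)$, so some outcome $c$ attains this bound.

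If $\omega\le q$, optimality holds because pooling cannot increase the gain. If $\omega>q$, apply Proposition 1 with $n=\min\{\omega,\lfloor3q/2\rfloor\}$. Its bound holds for every fixed pooling, and hence in expectation for every random pooling. Some DAG then has at least this expected loss. ∎

### J. Proof of Theorem 2

Given target sets $S_1,\dots,S_r$, color each variable by its membership vector in $\{0,1\}^r$. Every coloring of $V$ with $2^r$ colors arises in this way. The experiment $\{S_1,\dots,S_r\}$ cuts exactly the edges whose endpoints have different colors, and so does the corresponding $2^r$-pooling of $V$. By Lemma 3(a), the two experiments have the same gain on every DAG.

Since $D(V,G)=|E(U)|$, the assertions follow from Theorem 1 and Propositions 1 and 2, with $\mathcal I=V$ and $q=2^r$. If $2^r\ge|V|$, a proper coloring suffices, so the running time is polynomial for all $r$. ∎

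### K. Proof of Proposition 3

We use the identity
$$R(\mathcal E_1\cup\mathcal E_2,G)=R(\mathcal E_1,G)\cup R(\mathcal E_2,G).$$
It is due to Ghassami et al. (2018) for singletons, and is proved for arbitrary experiments by Choo and Shiragur (2023).

Run Algorithm 2 with $q=2$. Choose $S=\mathcal I$ with probability $5/23$, and choose each of the two color classes with probability $9/23$.

An edge of $H$ that is not hidden is oriented by either color class alone, since it is either cut or forced by two cut edges and acyclicity. By Lemmas 8 and 9, the expected number of oriented edges of $H$ is at least $\frac{18}{23}\cdot\frac79m=\frac{14}{23}m$.

Now let $e\in R(\mathcal I,G)\setminus E(H)$. By Lemma 4, applied to a constant coloring, $e$ is oriented by $\{\mathcal I\}$. By the same lemma, $e$ is oriented by $\mathcal E_c$, and hence by at least one of its two classes. So $e$ is oriented with probability at least $\frac5{23}+\frac9{23}=\frac{14}{23}$. This proves the guarantee.

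For the upper bound, let $G$ have the edges $u\to v$, $u\to w$, $v\to w$ and $u\to x$, and let $\mathcal I=\{u,v\}$. Then $D(\mathcal I,G)=4$. The sets $\{u\}$, $\{v\}$ and $\{u,v\}$ leave the edges $vw$, $ux$ and $uv$ undirected, respectively. So every $S\subseteq\mathcal I$ has gain at most $3$. ∎
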